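# An Augmented Lagrangian method with a gradient subproblem solver can converge to the global maximizer from every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order Augmented Lagrangian methods are commonly expected to reach points that violate the second-order necessary condition only from rare initial approximations. This is shown to be false for the standard method when subproblems are solved by projected gradient steps of bounded steplength. Fix the algorithmic parameters and the initial multiplier. Let the subproblem tolerances decrease with any ratio $0<\theta\le\min\{1/10,\tau/5\}$, where $\tau$ is the factor of the penalty update test. Then there is an open set of problems, with four variables, three equality constraints and bounds, on which the method converges to the global maximizer from every starting point. A converse is proved for equality constraints without bounds, with the usual short steps and a generic initial penalty parameter. If the ratio of consecutive tolerances, multiplied by the penalty parameter, tends to zero, then nondegenerate saddle points and maximizers are avoided from almost every primal-dual starting point.

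**Key words:** Nonlinear programming, Augmented Lagrangians, second-order conditions, saddle points, random initialization, stopping criteria.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $\Omega$ is a box or $\mathbb R^n$. An Augmented Lagrangian method [1, 7, 10, 17] alternates multiplier updates with the approximate minimization on $\Omega$ of

$$L_\rho(x,\lambda)=f(x)+\lambda^Th(x)+\frac\rho2\|h(x)\|^2 .$$

Let $x^*$ be a KKT point in the interior of $\Omega$ at which the constraint gradients are linearly independent. The *reduced Hessian* is the Hessian of the Lagrangian restricted to the null space of $\nabla h(x^*)^T$. The weak second-order necessary condition (SONC) requires it to be positive semidefinite. We call $x^*$ a *nondegenerate saddle* if the reduced Hessian is nonsingular and SONC fails. This includes nondegenerate maximizers.

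Andreani, Birgin, Martínez and Schuverdt [2] used negative-curvature steps to obtain an Augmented Lagrangian method whose feasible limit points satisfy SONC under a weak constraint qualification. The theory was refined in [3, 4]. The authors of [2] also asked whether such steps are worth taking. They showed a first-order method converging to a global maximizer, but only from a line of symmetry. They regarded the dangerous initial points as rare, and gave this as one reason why the two methods perform alike in large comparisons.

Later theory supported this view. The gradient method with a short constant step avoids strict saddles from almost every initial point [12]. For linear equality constraints, Hong, Lee and Razaviyayn [11] proved the same for the method that takes one gradient step on $L_\rho$ per multiplier update. Li, Zhu and Li [13] treated Bregman proximal versions. These proofs iterate a single smooth map. Muşat and Boumal [15] allow a line search that is designed so that the map is eventually fixed.

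Negative results are also known [5, 9, 16]. In particular, the projected gradient method may converge to a non-minimizer with positive probability [16]. Those examples concern inequalities without strict complementarity, and their limit points do satisfy SONC.

The usual Augmented Lagrangian method is covered by none of these results, because it solves each subproblem up to a tolerance $\varepsilon_k$. The number of inner steps therefore varies and depends on the iterates. We prove two theorems about this method with a gradient subproblem solver.

- **Geometric tolerances are unsafe (Theorem 1).** Fix the parameters, a bound on the steplengths and the initial multiplier. Let $\varepsilon_{k+1}/\varepsilon_k=\theta\le\min\{1/10,\tau/5\}$. There is a polynomial problem on which the method converges to the unique global maximizer from *every* $x^0\in\Omega$. The limit is nondegenerate, the convergence is linear and the penalty parameter never increases. All this survives small perturbations of the problem, the parameters and the iterates.

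- **Superlinear tolerances are safe (Theorem 2).** Let $\Omega=\mathbb R^n$, use short steps determined by the penalty parameter $\rho_k$, and exclude countably many values of $\rho_1$. For almost every initial primal-dual pair, a run with $\rho_k\varepsilon_{k+1}/\varepsilon_k\to0$ does not converge to a nondegenerate saddle. The penalty parameters need not be bounded.

Thus random initialization and multistart cannot replace the second-order test of [2] when tolerances decrease geometrically, however small the ratio.

In the example, the stopping test makes the durations of the subproblems vary with period three. This variation turns the maximizer into an attractor, although each of the corresponding subproblems is unstable. Stabilization by periodic variation is a classical idea in control theory [6, 14]. Here the algorithm produces the variation by itself. The second theorem combines invariant cones, a standard tool of stable manifold theory, with a count of the possible sequences of inner iteration numbers.

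The algorithm is stated in Section 2. Section 3 constructs the example, Section 4 proves the avoidance theorem, and Section 5 contains final comments.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the associated matrix norm.
- $P_\Omega$ is the Euclidean projection onto $\Omega$.
- The columns of $\nabla h(x)$ are the constraint gradients.
- Derivatives of $L_\rho$ are taken with respect to $x$.

## 2 The First-Order Augmented Lagrangian Method

**Algorithm 2.1**

The data are $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, $\lambda^1\in\mathbb R^m$, $x^0\in\Omega$ and tolerances $\varepsilon_k>0$. Start with $k=1$.

**Step 1.** *Solve the subproblem*

Set $x^{k,0}=x^{k-1}$. For $i=0,1,\dots$, compute

$$g^{k,i}=\nabla L_{\rho_k}(x^{k,i},\lambda^k),\qquad x^{k,i+1}=P_\Omega(x^{k,i}-\alpha_{k,i}g^{k,i}).$$

Stop at the first index $i=N_k$ such that

$$\|P_\Omega(x^{k,i}-g^{k,i})-x^{k,i}\|\le\varepsilon_k, \tag{2}$$

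and set $x^k=x^{k,N_k}$.

**Step 2.** *Update the penalty parameter*

If $k=1$ or

$$\|h(x^k)\|_\infty\le\tau\|h(x^{k-1})\|_\infty, \tag{3}$$

set $\rho_{k+1}=\rho_k$. If not, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** *Update the multipliers*

Set $\lambda^{k+1}=\lambda^k+\rho_kh(x^k)$, increase $k$ by one and return to Step 1.

**Remarks.**

1. We always assume that $\inf_i\alpha_{k,i}>0$ for each $k$.
2. The outer iteration is that of [1, 7], without the projection of the multipliers onto a safeguarding box. The multipliers in Theorem 1 are bounded, so wide safeguards change nothing there.
3. We say that a run *converges to $x^*$* if every $N_k$ is finite and $\max_i\|x^{k,i}-x^*\|\to0$.

## 3 Convergence to a Global Maximizer

Throughout this section,

$$0<\theta\le\min\{1/10,\ \tau/5\}. \tag{4}$$

This includes the customary pair $\theta=0.1$, $\tau=0.5$. We start with a quadratic problem in $\mathbb R^3$:

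$$\text{Minimize }\ \tfrac12y^THy-\tfrac12\|Ay\|^2\ \text{ subject to }\ Ay=0, \tag{5}$$

where

$$H=\operatorname{diag}(1,\mu,-\sigma),\qquad A=\begin{pmatrix}\sqrt a&0&0\\0&\sqrt\mu&\sqrt{b\sigma}\end{pmatrix},\qquad a=1+\frac{4\theta}5 .$$

The constants $\mu>\sigma>0$ and $b\in(0,1)$ will be chosen in Lemma 2. On the feasible line the objective equals $-(1-b)\sigma y_3^2/2$, so the origin is the global maximizer. For $\rho=1$ the Augmented Lagrangian is $\frac12y^THy+\lambda^TAy$.

We first replace gradient steps by the gradient flow and measure everything in units of the current tolerance. Given $X=(y,\lambda)\in\mathbb R^5$, let $y(t)$ solve $\dot y=-(Hy+A^T\lambda)$ with $y(0)=y$, and put

$$\varphi_X(t)=\|Hy(t)+A^T\lambda\|.$$

Let $T(X)$ be the first time at which $\varphi_X\le1$. Where it exists, define

$$\Psi(X)=\theta^{-1}\big(y(T(X)),\ \lambda+Ay(T(X))\big),\qquad \eta(X)=\|Ay(T(X))\|_\infty .$$

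The map $\Psi$ represents one outer iteration and $\eta$ is the infeasibility at its end. The blocks $(y_1,\lambda_1)$ and $(y_2,y_3,\lambda_2)$ interact only through $T(X)$.

The first lemma exhibits a cycle of period three in the first block. Indices $j$ are read modulo 3.

**Lemma 1.** *There are points $X_1,X_2,X_3$ and $\widehat X=(0,\widehat\lambda)$ in the plane $y_2=y_3=\lambda_2=0$, independent of $\mu,\sigma,b$, such that*

$$\Psi(X_j)=X_{j+1},\qquad \Psi(\widehat X)=X_2,\qquad T(\widehat X)>0,\qquad \eta(\widehat X)=\eta(X_1),$$

*and $0<\theta\,\eta(X_{j+1})<\tau\,\eta(X_j)$. The times $T_j=T(X_j)$ satisfy*

$$0<T_3<T_1<T_2,\qquad T_2T_3<T_1^2. \tag{6}$$

*Proof.* Put $\ell=\sqrt a\,\lambda_1$. In the plane under consideration the gradient is $y_1+\ell$, and the flow multiplies it by $e^{-t}$. The multiplier update adds $ay_1$ to $\ell$. Hence, if $|y_1+\ell|>1$ and $s$ is the sign of $y_1+\ell$,

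$$T=\log|y_1+\ell|,\qquad \Psi:(y_1,\ell)\mapsto\theta^{-1}\big(s-\ell,\ (1-a)\ell+as\big). \tag{7}$$

Define $(s_1,s_2,s_3)=(1,-1,1)$ and

$$\zeta_1=-\frac{305+55\theta}{189},\qquad \zeta_2=\frac{55-145\theta}{189},\qquad \zeta_3=\frac{145+305\theta}{189}.$$

Substitution shows that $\zeta_j=-\frac45\zeta_{j-1}+\theta s_j-s_{j-1}$. Let $X_j$ be given by $y_1=\zeta_{j-1}/\theta^2$ and $\ell=s_j-\zeta_j/\theta$. At this point

$$y_1+\ell=(a\zeta_{j-1}+\theta s_{j-1})/\theta^2=s_jc_j/\theta^2,$$

where, by (4),

$$\begin{aligned}189c_1&=145+610\theta+244\theta^2\in[145,209],\\ 189c_2&=305+110\theta+44\theta^2\in[305,317],\\ 189c_3&=55-290\theta-116\theta^2\in[24,55].\end{aligned}$$

So $\theta^2<c_3<c_1<c_2$, and (7) gives $\Psi(X_j)=X_{j+1}$ and $T_j=\log(c_j/\theta^2)$. Since $317\cdot55<145^2$, we have $T_2+T_3<2T_1$. This proves (6).

Next, $\eta(X_j)=\sqrt a\,|\zeta_j|/\theta$. The three ratios $|\zeta_{j+1}/\zeta_j|$ are at most $13/3$, and $13\theta/3<\tau$.

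Finally, let $\widehat X$ have $y=0$ and the same multiplier as $X_1$. Its gradient is $1-\zeta_1/\theta>1$, so its flow stops at the same point as that of $X_1$. $\square$

Let $M(t)$ be the linear map of $(y_2,y_3,\lambda_2)$ obtained by following the flow for time $t$ and then updating $\lambda_2$. The next lemma is the central step. It shows that the three durations can stabilize the block that carries the negative curvature.

**Lemma 2.** *The constants $\mu>\sigma>0$ and $b\in(0,1)$ can be chosen so that $M(T_3)M(T_2)M(T_1)$ has spectral radius less than $\theta^3$.*

*Proof.* Use the coordinates $(u,w,\lambda_2)$, where

$$u=\sqrt\mu\,y_2+\lambda_2,\qquad w=\sqrt{\sigma/b}\,y_3-\lambda_2.$$

The flow is $\dot u=-\mu u$, $\dot w=\sigma w$. The update adds $(Ay)_2=u+bw-(1-b)\lambda_2$ to $u$ and to $\lambda_2$, and subtracts it from $w$. With $p_j=e^{-\mu T_j}$ and $q_j=e^{\sigma T_j}$, this gives

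$$M(T_j)=\begin{pmatrix}2p_j&bq_j&-(1-b)\\-p_j&(1-b)q_j&1-b\\p_j&bq_j&b\end{pmatrix}.$$

Put $r_j=q_{j+1}p_j$, $d_j=(1-b)q_j$ and $D_j=\operatorname{diag}(r_j,q_j,1)$. Then

$$G_j:=D_jM(T_{j-1})D_{j-1}^{-1}=\begin{pmatrix}2r_j/q_j&br_j&-(1-b)r_j\\-1&d_j&d_j\\1/q_j&b&b\end{pmatrix},$$

and $G_1G_3G_2$ is similar to $M(T_3)M(T_2)M(T_1)$. Choose

$$\mu=\frac{\sigma T_1-\log2}{T_3},\qquad b=1-e^{-\sigma T_2},$$

so that $r_3=2$ and $d_2=1$. Now let $\sigma\to\infty$. By (6), eventually $\mu>\sigma$, and $d_1,d_3,r_2\to0$. Also $r_1\to0$, because it is a constant multiple of $\exp(\sigma(T_2-T_1^2/T_3))$. Therefore $G_1G_3G_2$ tends to

$$\begin{pmatrix}0&0&0\\-1&0&0\\0&1&1\end{pmatrix}\begin{pmatrix}0&2&0\\-1&0&0\\0&1&1\end{pmatrix}\begin{pmatrix}0&0&0\\-1&1&1\\0&1&1\end{pmatrix}=\begin{pmatrix}0&0&0\\2&-2&-2\\-1&2&2\end{pmatrix}.$$

This matrix is nilpotent. Since the spectral radius is continuous, any large $\sigma$ will do. $\square$

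We fix such $\mu,\sigma,b$. The cycle is then attracting in the whole space.

**Lemma 3.** *There are compact neighborhoods $\widehat B$ of $\widehat X$ and $B_j$ of $X_j$, and constants $0<t_-<t_+$, $c_0\in(0,1)$ and $\tau'<\tau$, with the following properties. Call $B_{j+1}$ the successor of $B_j$, and $B_2$ the successor of $\widehat B$. If $B$ is one of the four sets, $B'$ is its successor and $X\in B$, then:*

*(a) $\varphi_X(t_-)\ge1+c_0$, $\varphi_X(t_+)\le1-c_0$, and $\varphi_X'\le-c_0$ on $[0,t_+]$;*

*(b) $\Psi$ is continuous on $B$, and $\Psi(X)$ is interior to $B'$;*

*(c) $\eta(X)\ge c_0$, and $\theta\,\eta(X')\le\tau'\eta(X)$ for all $X'\in B'$.*

*Proof.* At the four points, $\varphi_X(t)=\varphi_X(0)e^{-t}$ with $\varphi_X(0)>1$. So (a) holds on small neighborhoods, and there $T$ and $\Psi$ are smooth by the Implicit Function Theorem. By Lemma 1 and continuity, (c) also holds on small neighborhoods.

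Let $J_j$ be the Jacobian of $\Psi$ at $X_j$. The second block of $\Psi(X)$ is $\theta^{-1}M(T(X))(y_2,y_3,\lambda_2)$, and $(y_2,y_3,\lambda_2)$ vanishes at $X_j$. Hence $J_j$ is block triangular, with second diagonal block $\theta^{-1}M(T_j)$. By (7), the first diagonal block does not depend on $j$ and has eigenvalues $0$ and $-4/5$. By Lemma 2, $J_3J_2J_1$ has spectral radius less than one.

Consequently

$$\|d\|_j=\|d\|+\|J_jd\|+\|J_{j+1}J_jd\|+\cdots$$

defines three norms, and $\|J_jd\|_{j+1}=\|d\|_j-\|d\|$. So $J_j$ is a strict contraction from $\|\cdot\|_j$ to $\|\cdot\|_{j+1}$. Property (b) holds if the $B_j$ are closed balls in these norms with a common small radius, and $\widehat B$ is small enough. $\square$

We now add one variable and one constraint. Their role is to make the first subproblem strongly convex and to send every starting point into $\widehat B$.

**Theorem 1.** *Let $\gamma>1$, $\tau\in(0,1)$, $\bar\rho,\bar\alpha,\varepsilon_1>0$ and $\bar\lambda\in\mathbb R^3$ be arbitrary, and let $\theta$ satisfy (4). There exist a cube $\Omega\subset\mathbb R^4$, a quartic polynomial $\bar f$, a map $\bar h$ with two linear components and one quadratic component, and $\delta>0$, such that the following holds whenever $f$ and $h$ are within $\delta$ of $\bar f$ and $\bar h$ in the norm of $C^2(\Omega)$.*

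- *Problem (1) has a unique global maximizer $x^*$, and $x^*$ is a nondegenerate saddle.*
- *Suppose that, for all $k$ and $i$,*

$$|\rho_1-\bar\rho|\le\delta,\qquad\|\lambda^1-\bar\lambda\|\le\delta,\qquad|\varepsilon_{k+1}/\varepsilon_k-\theta|\le\delta,\qquad\alpha_{k,i}\le\bar\alpha.$$

  *Then Algorithm 2.1 converges to $x^*$ from every $x^0\in\Omega$. Moreover, $\rho_k=\rho_1$ for all $k$, and $\|x^k-x^*\|+\|\lambda^k-\lambda^*\|=O(\varepsilon_k)$, where $\lambda^*$ is the multiplier at $x^*$.*
- *The same is true if, for each $k\ge2$, arbitrary vectors of norm at most $\delta\varepsilon_k$ are added to $x^{k,0}$ and $\lambda^k$.*

*Proof.* The iterates do not change if $(h,\lambda,\rho)$ is replaced by $(ch,\lambda/c,\rho/c^2)$ with $c>0$. Nor do they change if $(f,\lambda)$ is replaced by $(f+d^Th,\lambda-d)$. So we may take $\bar\rho=1$ and choose $\bar\lambda$ freely. We first prove the result for some small $\bar\alpha$, and remove this restriction at the end.

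Write $x=(y,v)\in\mathbb R^3\times\mathbb R$, and write the multipliers as $(\lambda,\xi)\in\mathbb R^2\times\mathbb R$. Take $C$ such that $\|y(t)\|+\|\lambda\|\le C-1$ for all $t\in[0,t_+]$ and all $X$ in the sets of Lemma 3. Put $R=2(C+2)\varepsilon_1$ and $\Omega=[-R,R]^4$. Define

$$\bar h(x)=\Big(Ay,\ \nu v+\frac K2\|y\|^2\Big),\qquad \bar f(x)=\frac12y^THy+\frac12\nu^2v^2-\frac12\|\bar h(x)\|^2,$$

and $\bar\lambda=(\theta\varepsilon_1\widehat\lambda,\Lambda)$. For $\rho=1$ the Augmented Lagrangian is

$$\bar L=\frac12y^THy+\lambda^TAy+\frac12\nu^2v^2+\xi\Big(\nu v+\frac K2\|y\|^2\Big). \tag{8}$$

The positive constants are chosen in this order: $K$ small, then $\Lambda$ large, then $\nu$ large, then $\delta$ and $\bar\alpha$ small. We write $o(1)$ for a quantity that these successive choices make as small as desired, uniformly in $k$, $i$ and the run.

*Part 1. The maximizer.* For $\nu>KR$, the unperturbed feasible set is the arc

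$$y=\big(0,-\sqrt{b\sigma/\mu}\,t,\ t\big),\qquad v=-\frac{K\|y\|^2}{2\nu},\qquad |t|\le R.$$

On it,

$$\bar f=-\frac{(1-b)\sigma}2t^2+\frac{K^2(1+b\sigma/\mu)^2}8t^4. \tag{9}$$

If $2K^2R^2<(1-b)\sigma$, the derivative of (9) has the sign of $-t$. So the origin is the unique global maximizer. It is a nondegenerate saddle with zero multipliers.

The KKT system has a nonsingular Jacobian there. Hence, for small $\delta$, the perturbed problem has exactly one KKT pair $(x^*,\lambda^*)$ in a fixed neighborhood of zero. This pair tends to zero with $\delta$, and $x^*$ is a nondegenerate saddle. By compactness, the perturbed problem has global maximizers, and they tend to the origin as $\delta\to0$. They are then KKT points with small multipliers, so they coincide with $x^*$.

*Part 2. The first subproblem.* At the multiplier $\bar\lambda$, the function (8) equals, up to a constant,

$$\frac12y^T(H+\Lambda KI)y+\theta\varepsilon_1\widehat\lambda^TAy+\frac12(\nu v+\Lambda)^2.$$

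This is a separable, strongly convex quadratic whose minimizer has norm $o(1)$. So, for small $\delta$, the actual objective of the first subproblem is strongly convex on $\Omega$, and its $l$-th partial derivative has the sign of $x_l$ whenever $|x_l|\ge R/2$.

With short steps the projected gradient method converges to the minimizer, so $N_1$ is finite. Suppose that (2) holds and that its projection modifies coordinate $l$. Then $|x_l|\ge R-\varepsilon_1>R/2$ and the negative gradient points outward in that coordinate, which is impossible. Thus (2) is equivalent to $\|g^{1,i}\|\le\varepsilon_1$.

Since $\Lambda K$ and $\nu$ are large, it follows that $y^1=o(1)$ and $\nu v^1=-\Lambda+o(1)$, whatever $x^0$ is. Hence

$$h(x^1)=(0,0,-\Lambda)+o(1),\qquad (y^1,\lambda^2)/\varepsilon_2=\widehat X+o(1),\qquad \xi^2=o(1). \tag{10}$$

*Part 3. The remaining subproblems.* From now on, variables and multipliers are measured from $(x^*,\lambda^*)$, which does not affect (10). The maps $\nabla L_{\rho_1}-\nabla\bar L$ and $\rho_1h-\bar h$ now vanish at zero. For bounded multipliers, their Jacobians with respect to $(x,\lambda,\xi)$ tend uniformly to zero with $\delta$. So these maps are $o(1)\varepsilon_k$ at points of norm $O(\varepsilon_k)$.

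Let $B^2=\widehat B$, let $B^{k+1}$ be the successor of $B^k$, and put $\Gamma=2\Lambda/(\theta\varepsilon_1)$. We prove that, for all $k\ge2$,

$$\rho_k=\rho_1,\qquad X^k:=\frac{(y^{k,0},\lambda^k)}{\varepsilon_k}\in B^k,\qquad|\xi^k|\le\frac{c_0}2\varepsilon_k,\qquad|\nu v^{k,0}|\le\Gamma\varepsilon_k. \tag{11}$$

For $k=2$ this follows from (10). Assume it for some $k$, and put

$$t_i=\sum_{l<i}\alpha_{k,l},\qquad z_i=\nu v^{k,i}+\xi^k.$$

Consider the iterates as long as $t_i\le t_+$ and

$$\|y^{k,i}\|\le C\varepsilon_k,\qquad |z_i|\le(\Gamma+2)\varepsilon_k. \tag{12}$$

They lie at distance at least $R/2$ from the boundary of $\Omega$. Hence the steps involve no projection, and (2) is equivalent to $\|g^{k,i}\|\le\varepsilon_k$. Since $\|\xi^kKy^{k,i}\|\le KC\varepsilon_1\varepsilon_k$, (8) gives

$$g^{k,i}=\big(Hy^{k,i}+A^T\lambda^k,\ \nu z_i\big)+o(1)\varepsilon_k. \tag{13}$$

So $y^{k,i}/\varepsilon_k$ follows Euler's method for the flow $y(t)$ that starts at $X^k$, with an error $o(1)$ in the vector field. The discrete Gronwall inequality, whose constants involve only $H,A,C,t_+$, yields

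$$y^{k,i}/\varepsilon_k=y(t_i)+o(1).$$

By (13), $z_{i+1}=(1-\alpha_{k,i}\nu^2)z_i+\alpha_{k,i}\nu\,o(1)\varepsilon_k$. For $\bar\alpha\nu^2\le1$ this implies

$$|z_i|\le e^{-\nu^2t_i}(\Gamma+1)\varepsilon_k+o(1)\varepsilon_k/\nu.$$

By induction on $i$, these two estimates show that (12) holds as long as $t_i\le t_+$.

By Lemma 3(a), the subproblem cannot stop while $t_i\le t_-$. For $t_i\in[t_-,t_+]$ we have $\nu z_i=o(1)\varepsilon_k$, because $\nu$ is chosen after $\Gamma$. Thus $\|g^{k,i}\|/\varepsilon_k=\varphi_{X^k}(t_i)+o(1)$ on this interval. By Lemma 3(a) again, the subproblem stops at time $T(X^k)+o(1)$. Therefore

$$X^{k+1}=\Psi(X^k)+o(1),\qquad \xi^{k+1}=z_{N_k}+\frac K2\|y^k\|^2+o(1)\varepsilon_k=o(1)\varepsilon_k,\qquad|\nu v^k|\le2\varepsilon_k.$$

Since $\Psi(B^k)$ is a compact subset of the interior of $B^{k+1}$, the last three conditions in (11) hold for $k+1$.

The third component of $h(x^k)$ has modulus at most $(c_0/2+o(1))\varepsilon_k$. Hence

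$$\|h(x^k)\|_\infty=(\eta(X^k)+o(1))\varepsilon_k.$$

For $k\ge3$, Lemma 3(c) shows that (3) holds. For $k=2$ it holds because $\|h(x^1)\|_\infty=\Lambda+o(1)$. So $\rho_{k+1}=\rho_1$, and the induction is complete.

Convergence and the rate follow from (11) and (12). The perturbations in the last item of the theorem only contribute to the $o(1)$ terms.

*Part 4. Arbitrary $\bar\alpha$.* For $c\in(0,1)$, replace $f(x),h(x),\lambda,\Omega$ by

$$c^{-2}f(c^2x),\qquad c^{-1}h(c^2x),\qquad \lambda/c,\qquad\Omega/c^2.$$

Gradients at corresponding points are equal. The cube is larger, so the arguments above still show that (2) is equivalent to $\|g^{k,i}\|\le\varepsilon_k$. Runs with steps $\alpha_{k,i}$ therefore correspond to runs of the new problem with steps $\alpha_{k,i}/c^2$. Taking $c$ small, and reducing $\delta$, gives any prescribed bound on the steplengths. $\square$

A local version of the result holds for quadratic programming.

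**Corollary 1.** *Apply Algorithm 2.1 to (5), with $\Omega=\mathbb R^3$, $\varepsilon_{k+1}=\theta\varepsilon_k$, $\rho_1$ close to 1 and sufficiently small steplengths. It converges to the global maximizer, with constant penalty parameter, from every initial pair in $\varepsilon_1B_1$, a set with nonempty interior.*

*Proof.* Repeat Part 3 without $v$ and $\xi$, starting at $k=1$ with the set $B_1$. $\square$

**Remarks.**

1. The steplengths in Theorem 1 may depend on the iterates in any way. Constant steps, Armijo backtracking from a bounded trial step and safeguarded spectral steps are all allowed.
2. In the unperturbed problem the gradients of the active constraints, bounds included, are linearly independent at every feasible point. By Theorem 2 of [2], every feasible limit point of the second-order method of that paper is then a KKT point satisfying SONC. By (9), the only such points are the two ends of the arc, which are the global minimizers.

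## 4 Superlinearly Decreasing Tolerances

In this section the symbols $A$ and $H$ refer to a general problem, and the following assumption is in force.

**Assumption A.** $\Omega=\mathbb R^n$ and $m\ge1$. The steplengths are $\alpha_{k,i}=\alpha_k=\alpha(\rho_k)$, for a prescribed function with $\inf_{\rho\ge\rho_1}\rho\,\alpha(\rho)>0$. The tolerance $\varepsilon_k$ is a prescribed function of $k$ and $\rho_1,\dots,\rho_k$.

A run *has short steps* if there is $\beta<1$ such that $\alpha_k\|\nabla^2L_{\rho_k}(x,\lambda^k)\|\le\beta$ for all $k$ and all $x$ on the polygonal path $x^{k,0},\dots,x^{k,N_k}$. This is the usual restriction on the gradient method. We consider runs such that

$$\lim_{k\to\infty}\rho_k\,\varepsilon_{k+1}/\varepsilon_k=0. \tag{14}$$

There are uncountably many possible sequences $\{N_k\}$. So it is not enough to show that each of them leads to a saddle only from a null set, and we will have to count them.

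Fix a nondegenerate saddle. After a translation, and after replacing $f$ by $f+(\lambda^*)^Th$, we may assume that $x^*=0$, $\lambda^*=0$ and $\nabla f(0)=0$. Put

$$Q=\nabla^2f(0),\qquad A=\nabla h(0)^T,\qquad\pi^{k,i}=\lambda^k+\rho_kh(x^{k,i}).$$

Then $g=\nabla f(x)+\nabla h(x)\pi$ at every iterate.

Given $k_0$ and $\rho_1,\dots,\rho_{k_0+1}$, the *state* $(x^{k_0},\lambda^{k_0})$ determines the rest of the run. For $r\in(0,1)$, we call this continuation an *$r$-tail* if all its subproblems terminate, if from that state onward

$$\|x^{k,i}\|,\ \|\lambda^k\|,\ \|\pi^{k,i}\|,\ \rho_k\varepsilon_{k+1}/\varepsilon_k\ \le\ r,$$

and if it is of one of the following two types.

- *Type I.* $\rho_k=\rho$ for all $k\ge k_0$, $\alpha(\rho)\|Q+\rho A^TA\|<1$, and $N_k\ge1/r$ for all $k>k_0$.
- *Type II.* $\rho_{k_0}\ge1/r$ and, for all $k>k_0$, $\alpha_k\rho_k\|A\|^2\le1$. Moreover, if $k>k_0$ and $N_k<1/r$, then $N_{k+1}\ge1/r$ and $\rho_{k+1}=\gamma\rho_k$.

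The first lemma reduces the analysis to tails.

**Lemma 4.** *Suppose that a run has short steps, satisfies (14) and converges to $0$, with $x^k\ne0$ for all $k$. Then, for every $r$, it has an $r$-tail. This tail is of Type I if $\{\rho_k\}$ is bounded, and of Type II otherwise.*

*Proof.* We have $\|\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}\|\le\varepsilon_k\to0$. Since $A$ has full row rank, $\lambda^k\to0$. If $\{\rho_k\}$ is bounded, it is eventually equal to some $\rho$. Then $\pi^{k,i}\to0$, and the short steps give $\alpha(\rho)\|Q+\rho A^TA\|<1$.

Suppose that $\rho_k\to\infty$. Then

$$\pi^{k+1,0}=\lambda^{k+1}+(\rho_{k+1}/\rho_k)(\lambda^{k+1}-\lambda^k)\to0.$$

So $\nabla^2L_{\rho_k}(x^{k,0},\lambda^k)/\rho_k\to A^TA$, and $\alpha_k\rho_k\|A\|^2\le1$ for large $k$. By Assumption A, $\|I-\alpha_k\rho_kAA^T\|$ is then bounded by a constant less than one. Since

$$\pi^{k,i+1}=\big(I-\alpha_k\rho_kAA^T+o(1)\big)\pi^{k,i}+o(1)$$

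uniformly in $i$ as $k\to\infty$, we get $\max_i\|\pi^{k,i}\|\to0$.

It remains to examine $N_k$, in both cases. A gradient step multiplies $\|g\|$ by at least $1-\beta$. Also,

$$g^{k,0}=g^{k-1,N_{k-1}}+\rho_k\nabla h(x^{k-1})h(x^{k-1}). \tag{15}$$

Consider large indices $k$ with $N_{k-1}\ge1$ and $N_k<1/r$. Then $\|g^{k-1,N_{k-1}}\|\ge(1-\beta)\varepsilon_{k-1}$, whereas

$$\|g^{k,i}\|\le(1-\beta)^{-1/r}\varepsilon_k=o(\varepsilon_{k-1})\quad\text{for all }i.$$

By (15), $\rho_k\|h(x^{k-1})\|\ge c\,\varepsilon_{k-1}$ for some constant $c>0$. Since $\alpha_k\rho_k$ is bounded, $\rho_k\|h(x^k)-h(x^{k-1})\|=o(\varepsilon_{k-1})$. Hence (3) fails and $\rho_{k+1}=\gamma\rho_k$. Applying (15) at $k+1$ shows that $\|g^{k+1,0}\|$ is at least a constant multiple of $\varepsilon_{k-1}$. So $N_{k+1}\ge1/r$.

There are arbitrarily late subproblems with $N_k\ge1$, since otherwise $x^k=0$ eventually. Starting from one of them, induction shows that every later index with $N_k<1/r$ has $N_{k-1}\ge1$. This gives the condition of Type II. If $\{\rho_k\}$ is bounded, such indices cannot occur for large $k$, which gives Type I. $\square$

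In the next two lemmas, the constants in $O(\cdot)$ do not depend on $r$, $k_0$, the iteration or the tails considered. The coefficients in $o(\cdot)$ tend to zero with $r$, with the same uniformity. The symbol $\Delta$ denotes a difference between two tails, and a superscript $+$ denotes the value after a gradient step. All the sets of states that occur are Borel sets.

For Type I we will show that, on a suitable line of states, each subproblem admits only a bounded number of values of $N_k$.

**Lemma 5.** *Suppose that $H=Q+\rho A^TA$ is nonsingular. For all small $r$, independently of $k_0$, the states that generate an $r$-tail of Type I with penalty parameter $\rho$ form a null set.*

*Proof.* Write $\alpha=\alpha(\rho)$. We may assume that $\alpha\|H\|<1$. Since $H$ is nonsingular, $(g,\lambda)$ are $C^1$ coordinates near the origin.

Split $g=g_s+g_u$ along the positive and negative eigenspaces of $H$. The negative eigenspace is nontrivial because SONC fails. There is $\kappa<1$ such that $I-\alpha H$ has norm at most $\kappa$ on the positive eigenspace, and its inverse has norm at most $\kappa$ on the negative one.

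*One tail.* We have $g^+=(I-\alpha H)g+o(\|g\|)$. If $\|g_u\|<\|g_s\|$, a step reduces $\|g_s\|$ by a fixed factor. Once $\|g_u\|\ge\|g_s\|$, this inequality persists within the subproblem, and each step increases $\|g_u\|$ by a fixed factor. Subproblem $k$ ends as soon as $\|g\|\le\varepsilon_k$. Therefore:

(i) $\|g_u\|\le\max\{\|g_s\|,\varepsilon_k\}$ throughout subproblem $k$;

(ii) once $\|g\|=O(\varepsilon_k)$, the subproblem ends within $O(1)$ further steps.

*Two tails.* Let $w_k$ be the difference of the vectors $(g,\lambda)$ at the respective ends of subproblem $k$. Let $U$ be the derivative of the multiplier update at the origin. Then

$$(\Delta g^{k,0},\Delta\lambda^k)=Uw_{k-1}+o(\|w_{k-1}\|).$$

Let $N\ge1/r$ be the smaller of the two values of $N_k$, and let $G=\max_{i\le N}\|\Delta g^{k,i}\|$. Up to index $N$,

$$\Delta g^+=(I-\alpha H)\Delta g+o(G+\|\Delta\lambda^k\|).$$

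Solving forward for the first component and backward for the second,

$$\begin{aligned}\|\Delta g_s^{k,i}\|&\le\kappa^i\|\Delta g_s^{k,0}\|+o(G+\|\Delta\lambda^k\|),\\ \|\Delta g_u^{k,i}\|&\le\kappa^{N-i}\|\Delta g_u^{k,N}\|+o(G+\|\Delta\lambda^k\|).\end{aligned}$$

So $G=O(\|w_{k-1}\|+\|\Delta g_u^{k,N}\|)$. Since $\kappa^N=o(1)$,

$$\|\Delta g_s^{k,N}\|+\|\Delta g_u^{k,0}\|=o\big(\|w_{k-1}\|+\|\Delta g_u^{k,N}\|\big). \tag{16}$$

One tail has $\|g^{k,N}\|\le\varepsilon_k$. Applying (i) to the other gives $\|\Delta g_u^{k,N}\|\le2\varepsilon_k+\|\Delta g_s^{k,N}\|$. By (16),

$$\|\Delta g^{k,N}\|=O(\varepsilon_k)+o(\|w_{k-1}\|). \tag{17}$$

In the coordinates $(g_s,g_u,\lambda)$, define $E=\operatorname{diag}(I,0,I)$ and $F=\operatorname{diag}(0,I,I)\,U$. Then

$$Ew_k-Fw_{k-1}=\big((w_k)_s,\ -\Delta g_u^{k,0},\ 0\big)+o(\|w_{k-1}\|).$$

Since $\|(w_k)_s\|\le2\varepsilon_k$, (16) and (17) yield

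$$Ew_k-Fw_{k-1}=\begin{cases}o(\|w_{k-1}\|+\|w_k\|)&\text{if the two values of }N_k\text{ agree},\\ o(\|w_{k-1}\|)+O(\varepsilon_k)&\text{in all cases}.\end{cases} \tag{18}$$

*An expanding cone.* The map $U$ adds $(\rho A^TAx,\rho Ax)$ to $(g,\lambda)$, where $x=H^{-1}(g-A^T\lambda)$. So $(E-F)(g,\lambda)=0$ implies $Ax=0$ and $g=0$. By nondegeneracy, $x=0$ and $\lambda=0$. Thus the pencil $zE-F$ is regular.

By the Weierstrass canonical form [8, Chapter XII], there are invertible matrices $S,T$ such that

$$SET=\operatorname{diag}(I,\mathcal N),\qquad SFT=\operatorname{diag}(J,I),$$

with $\mathcal N$ nilpotent. The second block is present because $E$ is singular. Put $\chi=1/(8+8\|J\|)$. After a similarity in the second block, we may assume that $\|\mathcal N\|\le\chi$.

Write $w=T(w',w'')$ and $|w|=\max\{\|w'\|,\|w''\|\}$. Let $\mathcal C$ be the cone $\|w'\|\le\|w''\|$. Suppose that $w_{k-1}\in\mathcal C$ and

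$$\|S(Ew_k-Fw_{k-1})\|\le\chi(|w_{k-1}|+|w_k|). \tag{19}$$

The second block gives $(1-\chi)|w_{k-1}|\le2\chi|w_k|$, so $|w_{k-1}|\le3\chi|w_k|$. The first block then gives

$$\|w_k'\|\le(\|J\|+\chi)|w_{k-1}|+\chi|w_k|\le|w_k|/2.$$

Hence $w_k\in\mathcal C$ and $|w_k|\ge2|w_{k-1}|$.

By (18), for small $r$, (19) holds when the two values of $N_k$ agree. It also holds when $|w_{k-1}|\ge M\varepsilon_k$, for a suitable constant $M$. The latter condition would propagate to all later indices and make $|w_k|$ unbounded, which is impossible. Therefore

$$w_{k-1}\in\mathcal C\ \Longrightarrow\ |w_{k-1}|<M\varepsilon_k. \tag{20}$$

*Counting.* Take a line whose direction belongs to $\mathcal C$. Divide the states on it that generate tails into classes according to $(N_{k_0+1},\dots,N_{k-1})$. For two states in one class, $w_{k-1}\in\mathcal C$, so by (20)

$$|w_{k_0}|\le|w_{k-1}|<M\varepsilon_k.$$

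By (17) and (ii), their values of $N_k$ differ by $O(1)$. Hence each class splits into at most $B$ classes at the next stage, for a constant $B$.

The states on the line are thus covered by $B^{k-k_0-1}$ sets of diameter at most $M\varepsilon_{k_0}(r/\rho)^{k-k_0}$. If $Br<\rho$, they have length zero. Fubini's theorem completes the proof. $\square$

For Type II we use a different count, in which expansion compensates for the number of possible values of $N_k$.

**Lemma 6.** *For all small $r$, independently of $k_0$ and $\rho_2,\dots,\rho_{k_0+1}$, the states that generate an $r$-tail of Type II form a null set.*

*Proof.* Let the columns of $Z$ be an orthonormal basis of the null space of $A$, and let $W=Z^TQZ$. By nondegeneracy, $(Z^TQx,h(x),\lambda)$ are $C^1$ coordinates near the origin. Below, $\alpha$ and $\rho$ are the current steplength and penalty parameter. Their product lies between two positive constants, and $1/\rho=o(1)$.

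*Difference equations.* Take two tails with the same $(N_j,\rho_j)$ for $k_0<j\le k$. At corresponding iterates, define

$$t=Z^TQ\Delta x,\qquad d=\Delta h,\qquad e=\frac1\rho\big(\Delta\pi+(AA^T)^{-1}AQ\Delta x\big).$$

Then $\|\Delta x\|=O(\|t\|+\|d\|)$. Since $ZZ^T+A^T(AA^T)^{-1}A=I$,

$$\begin{aligned}\Delta g&=Q\Delta x+A^T\Delta\pi+o(\|\Delta x\|+\|\Delta\pi\|)\\&=Zt+\rho A^Te+o(\|\Delta x\|+\rho\|e\|).\end{aligned} \tag{21}$$

In a gradient step, $h(x^+)=h(x)-\alpha\bar Ag$, where $\bar A$ is the mean of $\nabla h^T$ on $[x,x^+]$. Here $\bar A=A+o(1)$, $g=o(1)$ and $\Delta\bar A=O(\|\Delta x\|+\alpha\|\Delta g\|)$. Write $\mathcal E$ for terms that are $o(\alpha\|\Delta x\|+\|e\|)$. Then (21) gives

$$t^+=t-\alpha Wt+O(\|e\|)+\mathcal E, \tag{22}$$

$$d^+=d-\alpha\rho AA^Te+\mathcal E,\qquad e^+=e-\alpha\rho AA^Te+\mathcal E. \tag{23}$$

Between subproblems $j-1$ and $j$, the vectors $t$ and $d$ do not change, and exactly

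$$e\ \leftarrow\ \omega_je+d,\qquad\text{where }\omega_j=\rho_{j-1}/\rho_j\le1. \tag{24}$$

*A norm for $(e,d)$.* Consider the linear system (23)–(24) with $\mathcal E=0$, continued forever with the $(N_j,\rho_j)$ of the first tail. Let $\kappa<1$ be a uniform bound for $\|I-\alpha\rho AA^T\|$. From the end of subproblem $j-1$ to the end of subproblem $j$, this system acts by

$$e_{\rm new}=P_j(\omega_je+d),\qquad d_{\rm new}=e_{\rm new}-\omega_je,\qquad\|P_j\|\le\kappa^{N_j}.$$

If $N_j\ge1/r$, then $P_j=o(1)$, and $2\|e\|+\|d\|$ is multiplied by at most $1/2+o(1)$. Otherwise $P_{j+1}=o(1)$ and $\omega_{j+1}=1/\gamma$. Subproblems $j$ and $j+1$ together then multiply that quantity by at most $1/\gamma+o(1)$. So the linear system decays geometrically in $j$. Within a subproblem, $e$ decays geometrically and $d-e$ is constant.

At each moment of the run, start the linear system at $(e,d)$. Define $\Phi(e,d)$ as the supremum of $\|e\|+\|d\|$ along this solution, plus the sum of $\|e\|$ over the starting points of all its gradient steps. This is a norm, which depends on the moment, and

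$$\|e\|+\|d\|\le\Phi(e,d)=O(\|e\|+\|d\|).$$

For the true differences, $\Phi$ does not increase in (24). In a gradient step,

$$\Phi^+\le\Phi-\|e\|+\mathcal E. \tag{25}$$

*An expanding cone.* Split $t=t_s+t_u$ along the positive and negative eigenspaces of $W$. By (22), there are constants $c,C_0>0$ such that

$$\|t_u^+\|\ge(1+2c\alpha)\|t_u\|-C_0\|e\|-\mathcal E,\qquad\|t_s^+\|\le\|t_s\|+C_0\|e\|+\mathcal E.$$

For $l=1,2$, define

$$V_l=l\|t_u\|-\|t_s\|-(3C_0+1)\Phi.$$

If $V_1\ge0$, then $\|\Delta x\|=O(\|t_u\|)$, so $\mathcal E=o(\alpha\|t_u\|+\|e\|)$. With (25), this gives

$$V_l^+\ge V_l+c\alpha\|t_u\|,\qquad l=1,2,$$

for small $r$. Hence the condition $V_1\ge0$ persists. Under it, $\|t_u\|\le V_2\le2\|t_u\|$, so each gradient step multiplies $V_2$ by at least $1+c\alpha/2$.

*Counting.* In the coordinates $(Z^TQx,h(x),\lambda)$, take a line on which only the first block varies, along an eigenvector of $W$ with negative eigenvalue. For two states on it, $t=t_u$, $d=0$ and $\Delta\pi=0$. Hence $e=o(\|t\|)$ and $V_1\ge0$.

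At the end of subproblem $k$ we have $\|\Delta g\|\le2\varepsilon_k$. The two main terms in the last line of (21) are orthogonal, so $\|t_u\|=O(\varepsilon_k)$ at that moment. The distance between the two initial states is therefore at most

$$C\varepsilon_k\prod_{j=k_0+1}^k(1+c\alpha_j/2)^{-N_j},$$

for a constant $C$. After increasing $C$, we also have $\sum_{N\ge0}(1+c\alpha_j/2)^{-N}\le C\rho_j$. There are at most $2^{k-k_0}$ sequences of penalty parameters. For each one that occurs in a tail,

$$\varepsilon_k\prod_{j=k_0+1}^k\rho_j\le\varepsilon_{k_0}(\gamma r)^{k-k_0}.$$

Summing over all choices of $(N_j,\rho_j)$, the states on the line that generate tails have total length at most $C\varepsilon_{k_0}(2C\gamma r)^{k-k_0}$. This tends to zero if $2C\gamma r<1$, and Fubini's theorem applies again. $\square$

The three lemmas combine into the avoidance theorem.

**Theorem 2.** *Let $f$ and $h$ be of class $C^2$, and suppose that Assumption A holds. There is a countable set $\mathcal R$, depending only on $f,h,\gamma$, with the following property. If $\rho_1\notin\mathcal R$, the initial pairs $(x^0,\lambda^1)$ for which Algorithm 2.1 has short steps, satisfies (14) and converges to a nondegenerate saddle form a set of Lebesgue measure zero.*

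*Proof.* Nondegenerate KKT pairs are isolated solutions of the KKT system, so there are at most countably many. For each of them, $\det(Q+\rho A^TA)$ is a polynomial in $\rho$ with leading coefficient $\det(AA^T)\det(Z^TQZ)\ne0$. Let $\mathcal R$ consist of all numbers $\gamma^{-j}\rho$, where $j\ge0$ is an integer and $\rho$ is a root of one of these polynomials.

Fix $\rho_1\notin\mathcal R$ and one nondegenerate saddle. Choose $r$ as in Lemma 6. For each $\rho=\gamma^j\rho_1$, choose also a value of $r$ as in Lemma 5. By Lemma 4, each run under consideration reaches a state in one of countably many null sets. These are the set $\{x=x^*\}$ and the sets of Lemmas 5 and 6, for the various choices of $k_0$ and $\rho_2,\dots,\rho_{k_0+1}$.

There are countably many finite sequences $(N_j,\rho_j)_{j\le k_0}$. For each of them, the map $(x^0,\lambda^1)\mapsto(x^{k_0},\lambda^{k_0})$ is a $C^1$ composition of gradient steps and multiplier updates. Updates have Jacobian determinant one, and short steps have nonsingular Jacobians. So this map is a local diffeomorphism at every initial pair under consideration. The pairs of this kind that it sends into a null set form a null set. Taking the countable union proves the theorem. $\square$

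**Remark.** Condition (14) can be enforced by the rule

$$\varepsilon_{k+1}=\theta_k\,\varepsilon_k\,\rho_1/\rho_k$$

with any prescribed positive sequence $\theta_k\to0$. If instead $\theta_k$ is a constant satisfying (4), Corollary 1 gives an open set of triples $(x^0,\lambda^1,\rho_1)$ that lead to a nondegenerate saddle with short steps. So the limit zero in (14) cannot be replaced by a positive bound that is independent of the problem.

## 5 Conclusions

The second-order method of [2] was proposed as a protection against rare initial points. We have shown that, with a gradient subproblem solver and geometric tolerances satisfying (4), the bad initial points can fill the whole box on an open set of problems. For equality constraints without bounds, short steps and tolerances satisfying (14) restore the avoidance of nondegenerate saddles from almost every primal-dual initial pair, for all but countably many initial penalty parameters.

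The example depends on the algorithmic parameters and is badly conditioned. The radius $\delta$ may be very small, and we make no claim about how often the phenomenon occurs in applications. Our proofs do not cover truncated Newton or quasi-Newton subproblem solvers, such as the one used in the experiments of [2]. Those solvers, and the extension of Theorem 2 to inequality constraints and degenerate saddles, remain to be studied.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. Second-order negative-curvature methods for box-constrained and general constrained optimization, *Computational Optimization and Applications* 45, pp. 209–236, 2010.

[3] R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt and L. D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition, Optimization Online, 2025.

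[4] R. Andreani, G. Haeser, A. Ramos and P. J. S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms, *IMA Journal of Numerical Analysis* 37, pp. 1902–1929, 2017.

[5] R. Andreani and L. D. Secchin. A note on the convergence of an augmented Lagrangian algorithm to second-order stationary points, *Proceeding Series of the Brazilian Society of Computational and Applied Mathematics* 6, 2018.

[6] D. Aeyels and J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback, *Automatica* 28, pp. 1159–1168, 1992.

[7] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[8] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2, Chelsea, New York, 1959.

[9] N. I. M. Gould and Ph. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points, *Mathematical Programming* 85, pp. 433–438, 1999.

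[10] M. R. Hestenes. Multiplier and gradient methods, *Journal of Optimization Theory and Applications* 4, pp. 303–320, 1969.

[11] M. Hong, J. D. Lee and M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization, arXiv:1802.08941, 2018.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points, *Mathematical Programming* 176, pp. 311–337, 2019.

[13] S. Li, Z. Zhu and Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization, arXiv:2606.28307, 2026.

[14] S. M. Meerkov. Principle of vibrational control: theory and applications, *IEEE Transactions on Automatic Control* 25, pp. 755–762, 1980.

[15] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804, 2025.

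[16] M. Nouiehed, J. D. Lee and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization, arXiv:1810.02024, 2018.

[17] M. J. D. Powell. A method for nonlinear constraints in minimization problems, in *Optimization*, R. Fletcher (ed.), Academic Press, New York, pp. 283–298, 1969.
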